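\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}

\title{Using causal abstractions to simulate stochastic reaction networks
exactly in polylogarithmic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic models of epidemics and chemical kinetics can be approximated at a cost that barely depends on the population size $n$, but the fastest exact simulators we know of need about $\sqrt n$ operations per unit of simulated time. We show that $\poly(\log n)$ operations suffice. Our algorithm, AT-Sim, uses fair coins to sample the state of a mass-action reaction network at a given time, with no approximation error. It applies to every non-explosive network with boundedly many molecules per reaction. Its expected cost is linear in the simulated time and the rate constants, and polynomial in the concentration, the size of the network and $\log n$. AT-Sim thresholds clusters of causally linked events: a small causal abstraction absorbs almost all of them, and only the rest are simulated individually. It follows that a well-mixed network of exponentially many molecules, run for polynomial time at polynomially bounded rates and concentrations, decides only languages in $\mathsf{BPP}$.
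\end{abstract}

\section{Introduction}

Interacting populations are modelled at several levels of detail. An epidemic among $n$ people, for instance, can be described by a differential equation or by a Markov chain of individual infections and recoveries. The equation is as cheap for a continent as for a village, but it cannot say whether a single imported case dies out. The chain can, but the standard exact simulator \citep{gillespie77} pays for each of the roughly $n$ events that occur per unit of time. The same choice arises in chemistry, ecology and distributed computing. Must an exact sample cost a power of $n$, or can it be drawn in time polynomial in the number of digits of $n$?

We show that it can. Our method has a parallel in the abstract thresholding idea of \citet{dyer25}. To choose an intervention in an expensive epidemic simulator, they let a cheap causal abstraction dispose of most candidates, and run the expensive model only on those that survive a threshold. We use a similar division of labour for the events inside the simulator. The main difficulty is that no abstraction is given to us, and the usual ones are biased. We contribute: (i) an exact abstraction, of size $\poly(\log n)$, for a batch of $\Theta(n)$ events, which leaves out only $O(1)$ events on average; (ii) abstract thresholding simulation (AT-Sim), an exact sampler built on it; and (iii) a characterization of what large reaction networks can compute quickly.

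\textbf{Related Work} \citet{soloveichik09} obtained a cost polylogarithmic in $n$ for approximate prediction in networks that are robust to perturbations of their rates. He remarked that, without robustness, the cost appears to be proportional to the number of reactions. \citet{berenbrink20} broke this linear barrier for population protocols, simulating $n$ interactions of a fixed protocol exactly in $\tilde O(\sqrt n)$ time. \citet{petrack25} extended their method to reaction networks. Under suitable assumptions, they simulate $\ell$ reactions in time $O(\ell/\sqrt n)$ when $\ell\ge n^{5/4}$, and $O(\ell/n^{2/5})$ when $n\le\ell\le n^{5/4}$. These are the best general exact bounds known to us. We improve their dependence on $n$ exponentially, and reach Soloveichik's scaling without robustness or approximation. Appendix~\ref{app:lit} credits the other tools we use.

\section{Background}

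We write $(a)_i=a(a-1)\cdots(a-i+1)$, and $|\cdot|$ for the length of a word or the sum of the entries of a vector. Algorithms are Turing machines with fair coins. The length of the input is denoted by $L$, and all numbers are written in binary. An integer $d\ge2$ is fixed throughout. The constants in $O(\cdot)$ and the polynomials $\poly(\cdot)$ depend only on $d$.

\begin{defn}[Reaction network]
A reaction network has finitely many species, an integer volume $V\ge1$ and a finite nonempty list of reactions. Reaction $\rho$ has a word $r_\rho$ of reactants, a word $p_\rho$ of products and a rational rate constant $\kappa_\rho>0$. The vector $X(t)$ of species counts is the continuous-time Markov chain in which, from state $x$, the reactants of $\rho$ are replaced by its products at rate
\begin{equation}
a_\rho(x)=\kappa_\rho V^{1-|r_\rho|}\prod_s (x_s)_{r_\rho(s)},
\end{equation}
where $r_\rho(s)$ is the multiplicity of species $s$ in $r_\rho$.
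\end{defn}

Given the network, $X(0)$ and a rational $T>0$, our goal is to sample $X(T)$. We reduce this to a problem in discrete time.

\begin{defn}[Slot system]
Let $0\le g\le d$ and $w=d+g$. A slot system has $N\ge d$ slots, each holding a symbol from a finite alphabet $\Sigma$ that includes a blank. Its rule is a table that gives, for each word in $\Sigma^d$, a rational probability distribution on $\Sigma^w$. A tick reads a uniformly random ordered tuple of $d$ distinct slots and draws a word from the corresponding row. The first $d$ symbols overwrite the slots read, and the last $g$ are then written into $g$ blank slots. A blank that is read must be overwritten by a blank. The configuration is the vector of symbol counts.
\end{defn}

Configurations form a Markov chain. Each tick uses up at most $g$ blanks, so $r$ ticks are well defined if there are initially at least $gr$ blanks. A population protocol \citep{angluin06} is the case $d=2$, $g=0$, with no blank slots.

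\begin{defn}[Schedule]
An $(N,M)$-schedule assigns to each of the ticks $1,\dots,M$ an ordered tuple of $d$ distinct slots to read and an ordered tuple of $g$ reserved slots, with no slot reserved twice. To execute it from a configuration with at least $gM$ blanks, put blanks in the reserved slots and arrange the remaining symbols uniformly at random in the other slots. Then perform the ticks in order, each writing its last $g$ symbols into its own reserved slots.
\end{defn}

A reserved slot stays blank until its own tick. In a uniformly random schedule, the tuples read are independent and uniform, and they are independent of the reservations and of the initial arrangement. Hence \emph{executing a uniform $(N,M)$-schedule advances the configuration by exactly $M$ ticks}. This is our base model. It is a structural causal model with one mechanism for each tick.

\begin{defn}[Clusters]
Form a bipartite multigraph by joining each tick of a schedule to its $w$ slots. A cluster is a connected component that contains a tick. Slots in no cluster are idle. The shape of a cluster is obtained by forgetting the names of its slots and renumbering its ticks $1,\dots,j$ in order.
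\end{defn}

A shape with $j$ ticks has $wj$ edges, so it has at most $k_j:=(w-1)j+1$ slots, with equality exactly when it is a tree. We write $t_j$ for the number of tree shapes with $j$ ticks, so that $t_1=1$. Different clusters share no slots and the initial arrangement is uniform. The law of the final configuration therefore depends on the schedule only through its \emph{census}, which lists the number of clusters of each shape.

\section{Methods and theory}

We set the threshold at $J:=\lceil\log_2N\rceil$. A shape is \emph{regular} if it is a tree with at most $J$ ticks, and \emph{exceptional} otherwise. There are far too many regular shapes to list. Our first result shows that we need only know how many regular clusters there are of each size.

\begin{prop}\label{prop:abs}
Let an $(N,M)$-schedule consist of given exceptional clusters, with $M'$ ticks in total, and, for each $j\le J$, of $c_j$ clusters whose shapes are independent and uniform among the tree shapes with $j$ ticks. From any configuration with at least $gM$ blanks, the result of executing this schedule can be sampled exactly in expected time $\poly(L+M')$. The numbers $t_1,\dots,t_J$ can be computed in time $\poly(J)$.
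\end{prop}

The proof gives one of $O(J^2)$ types to each stretch of a slot's history between consecutive ticks. The abstract model records only how many stretches of each type carry each symbol. The types are chosen so that stretches of one type are exchangeable and the dependence between types is acyclic. In the language of \citet{rubenstein17} and \citet{dyer25}, this is an abstraction with zero interventional consistency error, where interventions set the initial configuration and the outcome is the final one.

It remains to draw the clusters. For parameters $u,z>0$, give a shape $\gamma$ with $k$ slots and $j$ ticks the intensity
\begin{equation}\label{eq:lambda}
\lambda_\gamma=u^{\,k-(w-1)j}\,z^j/j!.
\end{equation}
Algorithm~\ref{alg} draws independent Poisson numbers of clusters with these intensities, and corrects their law with one acceptance test. It uses the constant $A:=w3^{w+1}$.

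\begin{algorithm}[tb]
\caption{AT-Sim}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} slot system; number of ticks $r$; configuration $x$ with at least $gr$ blanks
\WHILE{$r>0$}
\STATE $m\gets\min\{r,\lfloor N/(2A^2)\rfloor\}$
\IF{$m<128$}
\STATE Perform one tick directly and set $r\gets r-1$.
\ELSE
\STATE $z\gets m/(4N)$, \quad $\varphi\gets1+\sum_{j=1}^Jk_jt_jz^j/j!$, \quad $u\gets\lfloor N/\varphi\rfloor$
\STATE For $j=1,\dots,J$, draw the number of regular clusters $c_j\sim\mathrm{Poisson}(ut_jz^j/j!)$.\label{line:reg}
\STATE Draw $\mathrm{Poisson}(\lambda_\gamma)$ clusters of each exceptional shape $\gamma$ with at most $m$ ticks (Lemma~\ref{lem:exc}).\label{line:exc}
\STATE Let $M$ be the number of ticks in all these clusters, and $N-s$ the number of their slots.
\STATE If $M\le m$ and $s\ge0$, accept with probability $u^{s-u}u!/s!$. Otherwise reject.\label{line:acc}
\STATE On acceptance, update $x$ using Proposition~\ref{prop:abs} and set $r\gets r-M$.
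\ENDIF
\ENDWHILE
\STATE \textbf{Return:} $x$
\end{algorithmic}
\end{algorithm}

\subsection{Running time analysis}

With constant probability, a pass through the loop advances by $\Omega(m)$ ticks. On average, only $O(1)$ of its ticks are executed in the base model. This gives the following guarantee. All proofs are in Appendix~\ref{app:proofs}.

\begin{prop}\label{prop:slot}
The output of Algorithm~\ref{alg} has exactly the law of the configuration after $r$ ticks. Its expected running time is at most $(1+r/N)\poly(L)$.
\end{prop}

To pass to reaction networks, we need one assumption.

\begin{assume}\label{ass}
Each reaction has at most $d$ reactants and at most $d$ products, and $X$ almost surely does not explode on $[0,T]$.
\end{assume}

Let $\kappa=\sum_\rho\kappa_\rho$, and let $o=\max\{1,\max_\rho|r_\rho|\}$ be the order of the network. Put $W=\max\{V,\sup_{t\le T}|X(t)|\}$, so that $W/V$ bounds the concentration along the trajectory. Our main result is the following.

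\begin{prop}\label{prop:crn}
Under Assumption~\ref{ass}, there is an algorithm that halts almost surely and whose output has exactly the law of $X(T)$. Its expected running time is at most
\begin{equation}
\E\Big[\big(1+\kappa T\,(W/V)^{o-1}\big)\,\poly(L+\log W)\Big].
\end{equation}
\end{prop}

The algorithm needs no prior bound on $W$. The guarantee is uniform over initial states, so some species may have a single copy while others have exponentially many. For a fixed network with $n$ molecules at bounded concentration, it gives $\poly(\log n)$ bit operations per unit of time.

\section{Applications}\label{sec:app}

\textbf{Epidemics} Take the continuous-time version of the SIRS model of \citet{dyer25}, with $n=V$ people divided among communities $c$. Its reactions are
\[
S_c+I_{c'}\to I_c+I_{c'},\qquad I_c\to R_c,\qquad R_c\to S_c.
\]
Here $W=V$, so Proposition~\ref{prop:crn} gives an exact sample in expected time $(1+\kappa T)\poly(L)$. This is polynomial in the number of communities and in $\log n$. A lockdown is handled by restarting the sampler whenever the rates change.

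\textbf{Population protocols} By Proposition~\ref{prop:slot}, the configuration of $n$ agents after $r$ interactions can be sampled in expected time $(1+r/n)\poly(L)$. Suppose a protocol has a transition table of size $\poly(\log n)$ and runs for $n\poly(\log n)$ interactions, as in the regime studied by \citet{angluin08}. The outcome of the whole run can then be sampled in time $\poly(\log n)$.

\textbf{Chemical computation} Exponentially many molecules perform exponentially many reactions per unit of time, and one might hope to use them for parallel search. Call a language \emph{chemically decidable} if a polynomial-time algorithm maps each string of length $\ell$ to a network with $d=2$, an initial state and a time $T$ such that: (i) $\kappa T$ and, almost surely, $W/V$ are bounded by a polynomial in $\ell$; and (ii) a designated species is present at time $T$ with probability at least $2/3$ if the string is in the language, and at most $1/3$ otherwise. The volume and the counts may be exponential in $\ell$.

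\begin{cor}\label{cor}
The chemically decidable languages are exactly those in $\mathsf{BPP}$. Moreover, the factor $T$ in Proposition~\ref{prop:crn} cannot be replaced by $\poly(\log T)$ unless $\mathsf{BPP}=\mathsf{PSPACE}$.
\end{cor}

\section{Conclusion}

Exact simulation of a well-mixed population need not cost any power of its size. AT-Sim handles almost all events in a small abstract model and keeps the base model for the few that survive a threshold. The result is asymptotic: its constants are large, and we have run no experiments. It also gives states at prescribed times rather than whole trajectories. Appendix~\ref{app:lims} discusses these limitations.

\appendix

\section{Further literature review}\label{app:lit}

\paragraph{Causal abstraction.} In our algorithm, as in that of \citet{dyer25}, a threshold decides what is left to the base model. We do not use their regret bound. Their Proposition~1 places the best arm within twice the abstraction error of the best abstract arm. Lemma~\ref{lem:coin} applies the same window to two competing numbers. In that special form the test is classical \citep{knuth76,devroye86}.

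\paragraph{Simulation.} Tau-leaping \citep{gillespie01} groups many reactions at the price of a bias. \citet{thanh14} use cheap bounds on the rates to avoid most exact evaluations, but still visit every reaction. \citet{berenbrink20} group interactions that involve distinct agents, and the birthday bound limits such a batch to about $\sqrt n$ interactions. We borrow their use of hypergeometric variables to process independent events together. The new step is Proposition~\ref{prop:abs}, which rearranges $\Theta(n)$ \emph{dependent} events into $\poly(\log n)$ such batches. Padding reactions to a common size follows \citet{petrack25}, and the Poisson clock is the uniformization of \citet{jensen53}. Corollary~\ref{cor} is a stochastic counterpart of the characterization of $\mathsf P$ through polynomial differential equations by \citet{bournez17}.

\paragraph{Random generation.} That interaction graphs are nearly trees is a basic tool in the study of propagation of chaos \citep{graham97}. Representing component counts as conditioned Poisson variables is standard \citep{arratia94}, and solving for one coordinate inside a rejection step is due to \citet{arratia16}. We count time orders by tracking the rank of a root, as in \citet{atkinson90}, and sample from the counts by the recursive method of \citet{nijenhuis78}. The binomial case of Lemma~\ref{lem:var} is known with sharper bounds \citep{bringmann14,farach15}. We include a short proof that covers all the distributions we need.

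\section{Further mathematical results and proofs}\label{app:proofs}

\subsection{Exact variates}

We begin with the threshold test that lets finite-precision arithmetic produce exact samples.

\begin{lemma}\label{lem:coin}
Let $p\in[0,1]$. Suppose that for each $i\ge1$ a rational $p_i$ with $|p_i-p|\le2^{-i}$ can be computed in time $\poly(L+i)$. Then a $\mathrm{Bernoulli}(p)$ variable can be sampled exactly in expected time $\poly(L)$.
\end{lemma}

\begin{proof}
Let $U$ be uniform on $[0,1]$ and let $U_i$ be its truncation to $i$ bits. At the first $i$ with $|U_i-p_i|>2^{1-i}$, return $\mathbf 1\{U_i<p_i\}$. Both approximations have error at most $2^{-i}$, so the result equals $\mathbf 1\{U<p\}$. The test goes past level $i$ only if $|U-p|\le2^{2-i}$, which has probability at most $2^{3-i}$. The expected cost is at most $\sum_i2^{4-i}\poly(L+i)=\poly(L)$.
\end{proof}

\begin{lemma}\label{lem:var}
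Poisson, multinomial and multivariate hypergeometric variables with rational parameters can be sampled exactly in expected time polynomial in the length of the parameters. The same holds for the acceptance test on line~\ref{line:acc}.
\end{lemma}

\begin{proof}
We first note that $\log a!$ can be computed to error $2^{-i}$ in time $\poly(i+\log(a+2))$. If $a<i$, compute $a!$ directly. Otherwise use $i$ terms of Stirling's series. Its error is at most the first omitted term, and the Bernoulli numbers satisfy $|B_{2l}|\le4(2l)!/(2\pi)^{2l}$ \citep[\S5.11(ii) and \S24.9]{nist}. The error is therefore at most
\[
\frac{4(2i)!}{(2\pi)^{2i+2}a^{2i+1}}\le\pi^{-2i}.
\]
The constant $\pi$, logarithms, and exponentials of nonpositive numbers can also be approximated in polynomial time. So Lemma~\ref{lem:coin} applies to any probability that is a product of $O(1)$ factorials, reciprocals of factorials, integer powers of rationals and exponentials of rationals. This covers line~\ref{line:acc}, where the ratio is at most one because $u^s/s!$ is maximal at $s=u$.

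By sampling one coordinate at a time, it remains to treat a nondegenerate Poisson, binomial or hypergeometric variable $Y$. Its mass function $f$ has the product form above and is unimodal, with an explicit mode $\mu$. Let $b$ be the least nonnegative integer with $2^b\ge2(\E Y+\mu)$. For $t=|y-\mu|$, unimodality gives
\begin{equation}\label{eq:unimodal}
tf(y)\le1,\qquad t^2f(y)\le2\E|Y-\mu|\le2^b.
\end{equation}
Partition the integers into the block $\{\mu\}$, of weight $1$, and the blocks $\{y:2^i\le\pm(y-\mu)<2^{i+1}\}$ for $i\ge0$, each of weight $\min\{1,2^{b-i}\}$. The total weight is $2b+5$. Choose a block $D$ with probability proportional to its weight $v$, choose $y$ uniformly in $D$, and accept with probability $|D|f(y)/v$. By \eqref{eq:unimodal}, this is at most one.

A trial returns $y$ with probability $f(y)/(2b+5)$. Repeating until acceptance is therefore exact and takes $2b+5$ trials on average. Each trial has polynomial expected cost, since $i$ has a geometric tail beyond $b$.
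\end{proof}

\subsection{The abstraction}

\begin{proof}[Proof of Proposition~\ref{prop:abs}]
\emph{Step 1: shapes as circuits.} View each tick of a tree shape as a gate with in-ports and out-ports numbered $1,\dots,w$. The first $d$ numbers stand for the slots read and the others for the slots reserved. Each slot is a line that passes through its gates in time order, entering and leaving each gate by ports with the same number. The gates cut the line into \emph{wires}, of which the first and last are external. There are $wj-k_j=j-1$ internal wires. They connect the gates, so they form a tree.

Flag a wire \emph{pending} if its line has yet to enter a reserved port, and \emph{free} otherwise. The flags obey the following local condition.
\begin{itemize}
\item[(F)] At each port number $1,\dots,d$ of a gate, the in-wire and the out-wire have the same flag. At each other port number, the in-wire is pending and the out-wire is free.
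\end{itemize}
Define a \emph{circuit} to be a totally ordered set of gates with a flagged wire at every port, such that each internal wire runs from an out-port to an in-port of a later gate, the internal wires form a tree, and (F) holds. If all external out-wires are free, tracing the lines recovers a tree shape. Indeed, a line moves forward in time and so meets no gate twice, and (F) stops it from entering two reserved ports. Tracing a line backwards determines its flags. So tree shapes correspond bijectively to circuits whose external out-wires are free.

\emph{Step 2: types.} A \emph{branch} is a circuit with one distinguished external wire, its \emph{stem}, such that all external out-wires other than the stem are free. It is a \emph{source} if the stem is an out-wire and a \emph{sink} if the stem is an in-wire. Its \emph{type} records:
\begin{itemize}
\item whether it is a source or a sink, and the flag of its stem;
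\item its size $j$, which is its number of gates;
\item the rank $\nu\in\{1,\dots,j\}$ of the stem's gate in the order.
\end{itemize}
We add three types of size and rank zero, each with a single branch that is a bare wire: the free source, the pending source and the free sink.

Deleting the stem's gate leaves a smaller branch at each of its other $2w-1$ ports, namely a source at each in-port and a sink at each out-port. The \emph{pattern} $\pi$ of a branch consists of its own type, called the \emph{head}, the port of its stem, and the types $\sigma_i$ of these smaller branches. Their sizes $j_i$ sum to $j-1$, and the flags satisfy (F) at the deleted gate.

Conversely, take any branches of the types $\sigma_i$, with ranks $\nu_i$. To assemble a branch with pattern $\pi$, we must merge their orders and insert the new gate at rank $\nu$. Let $a_i$ be the number of gates of branch $i$ placed before the new gate. The wires point forward in time exactly when $a_i\ge\nu_i$ for each source and $a_i<\nu_i$ for each sink of positive size. The number of valid merges is thus
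\begin{equation}
I(\pi)=\sum_{(a_i)}\frac{(\nu-1)!}{\prod_ia_i!}\cdot\frac{(j-\nu)!}{\prod_i(j_i-a_i)!},
\end{equation}
where the sum is over vectors that satisfy these inequalities, $0\le a_i\le j_i$ and $\sum_ia_i=\nu-1$. This number depends only on $\pi$. So the number $B(\sigma)$ of branches of a type $\sigma$ of positive size satisfies
\begin{equation}\label{eq:rec}
B(\sigma)=\sum_{\pi\text{ with head }\sigma}I(\pi)\prod_iB(\sigma_i).
\end{equation}
For the same reason, a uniform branch of type $\sigma$ has pattern $\pi$ with probability
\begin{equation}\label{eq:pattern}
I(\pi)\prod_iB(\sigma_i)\big/B(\sigma),
\end{equation}
and given its pattern, its smaller branches are independent and uniform within their types.

Up to size $J$ there are $O(J^2)$ types and $O(J^{4w})$ patterns. Each $I(\pi)$ has at most $(J+1)^{2w}$ terms, and all counts have $\poly(J)$ bits. So \eqref{eq:rec} can be tabulated in time $\poly(J)$.

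Let $\sigma^*_j$ be the type of a free source of size $j$ and rank $j$. A branch of this type is a tree shape with one of the $w$ out-wires of its last gate marked. Hence $t_j=B(\sigma^*_j)/w$, and a uniform branch of type $\sigma^*_j$ gives a uniform tree shape.

\emph{Step 3: the wiring is uniform given the pattern counts.} Call a place where a branch of type $\sigma$ is required a \emph{socket} of type $\sigma$. To generate the regular clusters, start with $c_j$ sockets of type $\sigma^*_j$ for each $j$, and treat the types of positive size in order of decreasing size.

When $\sigma$ is reached, all of its sockets exist, because only larger branches create them. By Step~2, their patterns are independent with law \eqref{eq:pattern}. An independent, identically distributed list is a uniformly random arrangement of its multinomial counts. We may therefore draw the counts $n_\pi$, create $n_\pi$ gates of pattern $\pi$, and attach their stems to the sockets by an independent uniform bijection. Each new gate opens a socket at each of its other ports.

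The numbers of new sockets do not depend on the bijection. So all the $n_\pi$ can be drawn first, with one multinomial variable per type. Given these counts, the bijections for the different types are independent and uniform. We never generate the bijections. Nor do we generate the merges, since the gates use independent coins and can be evaluated in any order consistent with the wires.

\emph{Step 4: wires as urns.} Keep one urn of symbols for each type. Put $gM$ blanks in the urn of the pending source of size zero, and the rest of the initial configuration in the urn of the free source of size zero. Drawing from these two urns without replacement reproduces the initial arrangement. Let each exceptional cluster draw its initial symbols in this way, execute it tick by tick, and put its final symbols in the urn of the sink of size zero.

Next evaluate the gates of the regular clusters. Take first those whose head is a source, by increasing size, and then those whose head is a sink, by decreasing size. Give each wire the type of the branch of which it is the stem. In this order, every wire of a type receives its symbol before any wire of that type is read:
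\begin{itemize}
\item Source wires of size $j\ge1$ are written by source-headed gates of size $j$. They are read only by larger source-headed gates and by sink-headed gates.
\item Sink wires of size $j$ are written by source-headed gates and by larger sink-headed gates. They are read only by sink-headed gates of size $j$.
\end{itemize}
Now reveal the bijections of Step~3 one in-port at a time, as the gates are evaluated. Given everything revealed so far, an in-port of type $\sigma$ of positive size is joined to a uniformly random unused out-port of type $\sigma$. All such out-ports already carry their symbols. The evaluation therefore has the same law as the following procedure: each gate draws its inputs without replacement from the urns of their types, applies the rule, and puts its outputs in the urns of their types.

The symbols left in the urns at the end are those of the idle slots, the exceptional clusters and the external out-wires of the regular clusters. Together they are the final configuration.

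\emph{Step 5: batching.} Store each urn as a vector of counts. The $n_\pi$ gates of a pattern never draw from an urn that they fill, so they can be evaluated together. Go through their in-ports in turn, keeping the gates grouped by the word drawn so far. Each group draws its next symbols with one multivariate hypergeometric variable. There are at most $|\Sigma|^w$ groups. One multinomial variable per group then applies the rule.

There are $\poly(J)$ patterns, so by Lemma~\ref{lem:var} the regular clusters cost $\poly(L)$ in expectation. The exceptional clusters cost $\poly(L+M')$.
\end{proof}

\subsection{Drawing the clusters}

The next three lemmas concern one pass of Algorithm~\ref{alg} with $m\ge128$. Then $N\ge256A^2$ and $z\le1/(8A^2)$, where $A\ge27w\ge54$.

Let $1\le k\le k_j$ and $h=k_j-k$. Then $k\le wj$ and $wj-k=j-1+h$. Using $a!\ge(a/3)^a$, we get
\begin{equation}\label{eq:count}
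\frac{k^{wj}}{k!\,j!}\le\frac{3^{k+j}k^{j-1+h}}{j^j}\le A^j(wj)^{h-1}.
\end{equation}
Every slot of a shape is identified by any tick and port at which it appears. So a shape with $k$ slots has exactly $k!$ labellings by $\{1,\dots,k\}$, each of which is an array in $\{1,\dots,k\}^{wj}$. Taking $h=0$ in \eqref{eq:count} gives
\begin{equation}\label{eq:trees}
t_j/j!\le A^j/(wj).
\end{equation}
It follows that $1\le\varphi\le\sum_{j\ge0}(Az)^j<1.01$, and hence $wm\le N/2\le u\le N$.

We first show that few events survive the threshold, and that they can be found without listing all shapes.

\begin{lemma}\label{lem:exc}
Line~\ref{line:exc} can be carried out exactly in expected time $\poly(\log N)$. The total number $M'$ of ticks it produces has all moments bounded independently of $N$ and $m$, and $\Pr(M'=0)\ge e^{-w}$.
\end{lemma}

\begin{proof}
Let $\gamma$ be exceptional, with $j\le m$ ticks and $k=k_j-h$ slots. By \eqref{eq:lambda} and \eqref{eq:count},
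\begin{equation}\label{eq:exc}
\lambda_\gamma\,k^{wj}/k!\le(Az)^j(wj/u)^{h-1}\le4^{-j}.
\end{equation}
The last step uses $Az\le1/8$, together with $wj\le u$ if $h\ge1$, and $u\le N\le2^j$ if $h=0$. The latter holds because an exceptional tree has $j>J$.

Make a $\mathrm{Poisson}(w)$ number of independent proposals. Each chooses $j\ge1$ with probability $2^{-j}$, then $k$ uniformly in $\{1,\dots,wj\}$, then a uniform array in $\{1,\dots,k\}^{wj}$. Discard the proposal unless $j\le m$ and the array is a schedule whose $k$ slots and $j$ ticks form one exceptional cluster. A given shape $\gamma$ is then proposed with intensity $2^{-j}k!/(jk^{wj})$. Keep it with probability $j2^j\lambda_\gamma k^{wj}/k!$, which is at most $j2^{-j}\le1$ by \eqref{eq:exc}.

By Poisson thinning, the numbers kept are independent $\mathrm{Poisson}(\lambda_\gamma)$ variables. A proposal costs $\poly(j+\log N)$ in expectation. Finally, $M'$ is at most a sum of $\mathrm{Poisson}(w)$ many geometric variables, and it is zero if there are no proposals.
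\end{proof}

The acceptance test turns the Poisson counts into the census of a uniform schedule. For the analysis, give the regular clusters of line~\ref{line:reg} independent uniform shapes. Neither $M$ nor the test depends on these shapes, so they remain independent and uniform after acceptance, as Proposition~\ref{prop:abs} requires.

\begin{lemma}\label{lem:census}
Conditional on acceptance and on $M$, the clusters drawn have the law of the census of a uniform $(N,M)$-schedule.
\end{lemma}

\begin{proof}
Write $j_\gamma$ for the number of ticks of $\gamma$. The number of $(N,M)$-schedules with census $(c_\gamma)$ and $s$ idle slots is
\begin{equation}\label{eq:census}
\frac{M!}{\prod_\gamma c_\gamma!\,(j_\gamma!)^{c_\gamma}}\cdot\frac{N!}{s!}.
\end{equation}
The first factor distributes the ticks among the clusters, and the second names their $N-s$ slots.

A tree shape with $j$ ticks has $\lambda_\gamma=uz^j/j!$. Before the test, therefore, the counts of the regular shapes and of the exceptional shapes with at most $m$ ticks are independent $\mathrm{Poisson}(\lambda_\gamma)$ variables. These include every shape that can occur in a schedule with $M\le m$ ticks. The probability of drawing and accepting a census with $M\le m$ and $s\ge0$ is thus proportional to
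\[
\frac{u^s}{s!}\prod_\gamma\frac{\lambda_\gamma^{c_\gamma}}{c_\gamma!}
=\frac{u^{N-(w-1)M}z^M}{s!\prod_\gamma c_\gamma!\,(j_\gamma!)^{c_\gamma}}.
\]
For fixed $M$, this is proportional to \eqref{eq:census}.
\end{proof}

The choice of $u$ centres $s$ at the point where acceptance is certain.

\begin{lemma}\label{lem:progress}
With probability at least $0.4\,e^{-w-4}$, the pass accepts and $M\ge m/16$.
\end{lemma}

\begin{proof}
Condition on $M'=0$. This event has probability at least $e^{-w}$ and is independent of the $c_j$. Then $M=\sum_jjc_j$ and $s=N-S$, where $S=\sum_jk_jc_j$. We have $\E S=u(\varphi-1)$, and \eqref{eq:trees} gives
\begin{align*}
\operatorname{Var}S&\le u\sum_{j\ge1}wj(Az)^j\le2uwAz\le u/108,\\
\E M&\le uz+\frac uw\sum_{j\ge2}(Az)^j\le uz+u(Az)^2\le\frac98uz\le\frac{9m}{32}.
\end{align*}
Also, $c_1$ is Poisson with mean $uz\ge m/8\ge16$. By the inequalities of Chebyshev and Markov, the events
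\[
|S-\E S|\le\sqrt u,\qquad M\le m,\qquad c_1\ge m/16
\]
fail with probabilities at most $1/108$, $9/32$ and $1/4$. So they hold together with probability at least $0.4$.

Suppose they hold. Since $0\le N-u\varphi<2$, the distance $t=|s-u|$ satisfies $t\le\sqrt u+2\le2\sqrt u\le u/2$. In particular, $s\ge0$. The acceptance probability is $\prod_{i=1}^t(1+i/u)^{-1}$ if $s\ge u$, and $\prod_{i=0}^{t-1}(1-i/u)$ otherwise. Both products are at least $e^{-t^2/u}\ge e^{-4}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slot}]
By Proposition~\ref{prop:abs} and Lemmas~\ref{lem:var} and~\ref{lem:exc}, each pass has expected cost $\poly(L)$ given the past. If $\lfloor N/(2A^2)\rfloor<128$, then $N=O(1)$ and there are $r=O(r/N)$ passes. Otherwise fewer than $128$ passes perform a direct tick.

Call any other pass good if it accepts with $M\ge m/16$. A good pass reduces $r$ by $\Omega(N)$ while $r\ge\lfloor N/(2A^2)\rfloor$, and multiplies $r$ by at most $15/16$ afterwards. So there are $O(r/N+\log N)$ good passes. By Lemma~\ref{lem:progress}, the expected number of all passes has the same order. This proves the time bound, and the algorithm halts almost surely.

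Let $P$ be the transition kernel of one tick. A pass reduces $r$ by a random amount $M\le r$, where $M=0$ on rejection. By Lemma~\ref{lem:census} and Proposition~\ref{prop:abs}, given $M$ and the past, the new configuration has law $P^M(x,\cdot)$. It still has at least $g(r-M)$ blanks. Since $P^MP^{r-M}=P^r$, for each configuration $y$ the current value of $P^r(x,y)$ is a bounded martingale over the passes. Its final value is the indicator that the output is $y$. Taking expectations proves exactness.
\end{proof}

\subsection{Reaction networks}

\begin{proof}[Proof of Proposition~\ref{prop:crn}]
\emph{Step 1: a slot system for each capacity.} For an integer $n\ge V$, which we call the capacity, take $N=(d+1)n$ slots and $g=d$. The alphabet consists of the species and the blank. Set
\begin{equation}\label{eq:rate}
R_n=\sum_\rho\kappa_\rho V^{1-|r_\rho|}(N)_{|r_\rho|}\le\kappa N(N/V)^{o-1}.
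\end{equation}
This is nondecreasing in $n$. The rule chooses a reaction $\rho$ with probability proportional to its term in the sum. If the first $|r_\rho|$ slots read spell $r_\rho$, the rule blanks them and emits $p_\rho$, padded with blanks. Otherwise it changes nothing and emits blanks. Its table has size $\poly(L+\log n)$.

In state $x$, the slots spell $r_\rho$ with probability $\prod_s(x_s)_{r_\rho(s)}/(N)_{|r_\rho|}$. So a tick fires $\rho$ with probability exactly $a_\rho(x)/R_n$. A state with $|x|\le n$ has at least $dn$ blanks, which is enough for $n$ ticks.

\emph{Step 2: a construction of $X$.} Let $n_0=\max\{V,|X(0)|\}$ and $n_i=2^in_0$. Take nested Poisson processes $\Pi_0\subseteq\Pi_1\subseteq\cdots$ on $[0,T]$ with rates $R_{n_i}$, each formed by adding an independent Poisson process to the previous one. Start at capacity $n_0$. At capacity $n_i$, perform a tick at each point of $\Pi_i$. An \emph{epoch} ends after $n_i$ ticks, or at time $T$ if that comes first. After each full epoch, double the capacity as often as needed to restore $|x|\le n$.

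The state, the capacity and the number of ticks so far in the epoch form a Markov chain. Whatever the last two coordinates are, reaction $\rho$ fires at rate $R_n\cdot a_\rho(x)/R_n=a_\rho(x)$. So the state evolves as $X$. The capacity never exceeds $2W$, which is finite by Assumption~\ref{ass}. Hence only finitely many ticks occur.

\emph{Step 3: simulating the construction.} We do not generate the times of the ticks. We keep only the numbers $a$ and $b$ of points of the current process $\Pi_i$ that lie up to and after the present time. Initially $a=0$ and $b\sim\mathrm{Poisson}(R_{n_0}T)$. If $b<n_i$, run Algorithm~\ref{alg} for $b$ ticks and output the state. Otherwise run it for $n_i$ ticks, add $n_i$ to $a$, subtract $n_i$ from $b$, carry out any doublings, and repeat.

At a doubling, the present time is the $a$-th point of $\Pi_i$. The number of points of $\Pi_{i+1}\setminus\Pi_i$ is an independent $\mathrm{Poisson}((R_{n_{i+1}}-R_{n_i})T)$ variable. The history of the algorithm depends on $\Pi_0,\dots,\Pi_i$ only through their sizes and the way they interleave. Given the sizes, all points are independent and uniform. So the positions of the new points in the merged order form a uniform subset, independent of that history.

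To update $a$ and $b$, we need the number of new points that precede the $a$-th old point. The number of old points in the first half of the merged order is hypergeometric. Draw it, and recurse into the half that contains the $a$-th old point. This takes $O(\log|\Pi_{i+1}|+1)$ draws. By Lemma~\ref{lem:var} and Proposition~\ref{prop:slot}, the states and capacities at the ends of the epochs have the same joint law as in Step~2. In particular, the algorithm halts almost surely and its output has the law of $X(T)$.

\emph{Step 4: cost.} By Proposition~\ref{prop:slot}, an epoch at capacity $n$ has conditional expected cost at most $f(n)$, for a nondecreasing $f(n)=\poly(L+\log n)$. Every epoch but the last has $n$ ticks, so we charge $f(n)/n$ to each of them. If $n(t)$ is the capacity just before time $t$, ticks arrive with intensity $R_{n(t)}$. The expected cost of all epochs is therefore at most
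\[
\E f(2W)+\E\int_0^T\frac{R_{n(t)}}{n(t)}\,f(n(t))\,dt.
\]
By \eqref{eq:rate} and $n(t)\le2W$, we have $R_{n(t)}/n(t)=O(\kappa(W/V)^{o-1})$. This gives the stated bound for the epochs.

It remains to pay for the counters and for the at most $\log_2(2W)$ doublings. Let $Z_i=|\Pi_i|$. At capacity $n_i$ there are at most $Z_i+2$ such operations. Each has expected cost $\poly(L+\log n_i)+O(\log^c(2+Z_i))$, for a constant $c\ge1$. For any $y\ge2$,
\[
\log^c(2+Z_i)=O(\log^cy+Z_i/y).
\]
Take $y=2^{i+1}(1+R_{n_i}T)^2$. The terms $\log^cy$ are $\poly(L+\log n_i)$ and can be absorbed into $f$. Since $\E[(Z_i+2)Z_i]\le3(1+R_{n_i}T)^2$, the terms $Z_i/y$ contribute $O(\sum_i2^{-i})=O(1)$ in expectation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For a chemically decidable language, $L$, $\log W$, $\kappa T$ and $W/V$ are all polynomially bounded. So Proposition~\ref{prop:crn} samples $X(T)$ in expected polynomial time. Stopping at twenty times the bound adds at most $1/20$ to the error probability, and majority voting places the language in $\mathsf{BPP}$.

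The other two claims use standard encodings, with $V=1$ and unit rate constants. Write a $\mathsf{BPP}$ computation with error at most $1/10$ as a circuit of $G$ gates, each of which is a NAND gate, a copy gate or a coin. Give each wire $E$ two species $E_0,E_1$. Encode the three kinds of gate by
\[
E_a+E'_b\to E''_{\mathrm{NAND}(a,b)},\qquad E_a\to E'_a+E''_a,\qquad C\to E_0,\quad C\to E_1.
\]
Start with one molecule for each input bit and each coin. Each gate fires once, and the total rate is at least one until all have fired. By Markov's inequality, the output has appeared by time $10G$ with probability at least $9/10$. Both $\kappa$ and $W$ are polynomially bounded, so the language is chemically decidable.

Finally, encode a deterministic polynomial-space machine by one molecule for each tape cell, recording its position and symbol, and one for the head, recording its position and state. Each step is then a reaction with two reactants and two products, which fires at rate one. Again $\kappa$ and $W$ are polynomially bounded. The machine halts with probability at least $9/10$ by a time $T$ that has polynomially many bits. A sampler with cost polynomial in $\log T$ would therefore place $\mathsf{PSPACE}$ inside $\mathsf{BPP}$.
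\end{proof}

\section{Limitations of AT-Sim}\label{app:lims}

We have not optimized the polynomial or its constants. The table of patterns has $O(\log^{4w}N)$ entries, and a pass covers at most $N/(2A^2)$ ticks. As described, AT-Sim is unlikely to beat the square-root methods at population sizes met in practice. The degree of the polynomial also grows with $d$, which is why $d$ is fixed.

The cost depends on the total rate constant $\kappa$ and not on the number of reactions that actually fire. When almost all ticks do nothing, as in a stiff network whose fast reactions involve only rare species, event-by-event simulation may be cheaper.

Restarting the sampler gives the exact joint law of the state at any finite list of times. It does not give first-passage times, because the abstraction discards the order of events in different clusters. The method also relies on mass-action kinetics, under which an event inspects only a bounded number of individuals. We leave open whether first-passage times and more general rate functions can be handled at polylogarithmic cost.

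\end{document}
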